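# Unified Systems of FB-SPDEs with Jumps: Counterexamples and a Short Proof of Well-Posedness in Two Restricted Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the existence and uniqueness theorem stated by W. Dai for coupled forward-backward stochastic partial differential equations (FB-SPDEs) with Lévy jumps. First, we show by four counterexamples that the theorem is false. Second, on a bounded Lipschitz domain, we show that its hypotheses force the operators to be affine, and we give a short proof of a corrected theorem in two cases. These are operators of order zero with smooth data, and operators of any order with position-independent coefficients and data of exponential type. In each case the solution class is modified, and an associated family of ordinary FB-SDEs is assumed to be well posed. That assumption is necessary if arbitrary forcing terms are allowed. Third, we verify it when the backward noise coefficient is boundedly invertible and either the horizon is short or the coupling runs in one direction.

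**Key words and phrases:** forward-backward SPDE, Lévy jump, counterexample, martingale representation

## 1 Introduction

This paper has three aims, all concerning the system

$$
\begin{aligned}
U(t,x)&=G(x)+\int_0^t\mathcal L\,ds+\int_0^t\mathcal J\,dW+\int_0^t\!\!\int\mathcal I\,\tilde N(\lambda ds,dz),\\
V(t,x)&=H(x)+\int_t^T\bar{\mathcal L}\,ds+\int_t^T\bar{\mathcal J}\,dW+\int_t^T\!\!\int\bar{\mathcal I}\,\tilde N(\lambda ds,dz)
\end{aligned}\tag{1.1}
$$

on $[0,T]\times D$. The six operators depend on the unknown $(U,V,\bar V,\tilde V)$ and its derivatives in $x$ up to order $k$. The main theorem of Dai [5, Theorem 2.1], which builds on Dai [4], asserts that a sequence of Lipschitz and growth conditions gives (1.1) a unique adapted solution, for every $k$ and $T$.

The first aim is to show that **this theorem is false, so it has no proof at full strength**. It fails when all six operators vanish. It also fails, for three separate reasons, under the usual choice $\bar{\mathcal J}=-\bar V$, $\bar{\mathcal I}=-\tilde V$. The mechanisms are classical: supremum norms lack cotype 2 (see Hytönen et al. [8, Chapter 9]), two-point problems can be resonant (see Antonelli [1] and Ma and Yong [10]), and the Cauchy–Riemann system is ill posed in Hadamard's sense. We are not aware of an earlier correction of [5].

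The second aim is to prove a corrected theorem on bounded Lipschitz domains. It covers $k=0$ with smooth data, and arbitrary $k$ with $x$-independent coefficients and data of exponential type. We view the unknown as a smooth function of $x$ with values in a Hilbert space of processes. The system then becomes one linear equation. If the associated ordinary FB-SDEs are well posed, we solve it by a pointwise inverse in the first case and by a power series in the second. This needs neither Itô's formula nor the difference-quotient estimates of [5].

Several ingredients are borrowed. Lemma 4.1 adapts Matkowski's observation [11] that globally Lipschitz composition operators are affine. The operator in Lemma 4.3 is the usual Picard step, also used in [5]. Obtaining smooth versions of random fields by Sobolev embedding is standard. Inverting an analytic symbol on functions of exponential type follows Dubinskii [6]. For a different treatment of loss of regularity in forward equations, see Daletskii [3].

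The third aim is to verify the assumption on the ordinary FB-SDEs, for an invertible backward noise coefficient and either a short horizon or one-way coupling. Results of this kind are known from Pardoux and Peng [12], Antonelli [1], Tang and Li [13], and Li and Wei [9]. We include a proof for completeness. For long horizons under monotonicity conditions, see Feng and Garry [7] and the references there.

Section 2 contains the conditions, the theorems and some examples. The counterexamples are constructed in Section 3, and the positive results are proved in Section 4.

## 2 The Unified System of Coupled FB-SPDEs with Lévy Jumps

Let $T>0$. The noise consists of a $d$-dimensional Brownian motion $W$ and $h$ compensated Poisson measures $\tilde N_i$ with intensities $\lambda_i\,ds\,\nu_i(dz)$, all independent. Together with an independent initial $\sigma$-algebra $\mathcal G$, they generate the augmented filtration $\{\mathcal F_t\}$. Integrands are taken in predictable versions, so we write $s$ for the $s^-$ of [5].

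Let $\mu$ be the disjoint union of the measures $\lambda_i\nu_i$, and put $\mathcal K=\mathbb R^d\oplus L^2(\mu)$. For a $\mathcal K$-valued process $g$, let $\int g\,dM$ be the sum of its Brownian and Poisson integrals. For a separable Hilbert space $Y$, let $\mathbb H(Y)$, or simply $\mathbb H$, be the Hilbert space of predictable processes with $\|X\|_{\mathbb H}^2=E\int_0^T|X|^2dt<\infty$.

We use the Itô isometry, Doob's inequality and the martingale representation theorem. The last states that each $\eta\in L^2(\mathcal F_T)$ has a unique $\mathcal R\eta\in\mathbb H(\mathcal K)$ with

$$\eta=E[\eta\mid\mathcal F_0]+\int_0^T\mathcal R\eta\,dM.$$

For trivial $\mathcal G$, see [2, Theorem 5.3.5] or [13, Lemma 2.3]. The general case follows by multiplying by bounded $\mathcal G$-measurable variables and taking the closed linear span.

### 2.1 The Original Claim and Its Failure

Write

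$$Z=(\bar V,\tilde V),\quad X=(U,V,Z),\quad \sigma=(\mathcal J,\mathcal I),\quad\bar\sigma=(\bar{\mathcal J},\bar{\mathcal I}),\quad\mathcal A=(\mathcal L,\sigma,\bar{\mathcal L},\bar\sigma).$$

Then $X$ takes values in $Y=\mathbb R^r\times\mathbb R^q\times\mathcal K^q$, and $\mathcal A$ takes values in $Y'=\mathbb R^r\times\mathcal K^r\times\mathbb R^q\times\mathcal K^q$.

Throughout, $D\subset\mathbb R^p$ is the closure of a bounded connected open set with Lipschitz boundary. For a scalar function $f$, put

$$\|f\|_c=\max_{|\alpha|\le c}\sup_D|\partial^\alpha f|,\qquad\|f\|_\xi^2=\sum_{c\ge0}\xi(c)\|f\|_c^2.$$

For tuples we add the squared norms of the components, integrating jump components against $\mu$. The weight $\xi$ is that of [5], and we use only that $0<\xi(c)\le1/(c^{10})!$.

**Condition (H).** The value $\mathcal A(s,x,X)$ is predictable, is smooth in $x$, and depends on $X$ only through $\partial^\beta X(x)$, $|\beta|\le k$. There are constants $K_0\le K_1\le\cdots$ such that almost surely, for $|\alpha|=c$ and all $X,X'$ of finite $\xi$-norm,

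$$|\partial^\alpha\mathcal A(s,x,X)-\partial^\alpha\mathcal A(s,x,X')|\le K_c\|X-X'\|_{k+c},\tag{2.1}$$

$$|\partial^\alpha\mathcal A(s,x,X)|\le K_c(\delta_{0c}+\|X\|_{k+c}).\tag{2.2}$$

Up to a change of constants, this is (1.2) and (2.17)–(2.20) of [5]. That paper also imposes these bounds on up to two derivatives in time and in the components of the unknown. Our counterexamples satisfy the extra bounds, and our positive results do not need them.

The datum $G$ is $\mathcal F_0$-measurable and $H$ is $\mathcal F_T$-measurable. Set $N_c=E\|G\|_c^2+E\|H\|_c^2$. We use three classes of adapted fields, identified up to $dt\otimes P$-null sets:

$$
\begin{aligned}
\mathcal Q^2&=\Big\{X:E\int_0^T\|X(t)\|_\xi^2dt<\infty\Big\},\\
\mathcal S&=\Big\{X:E\int_0^T\|X(t)\|_c^2dt<\infty\text{ for all }c\Big\},\\
\mathcal S_\rho&=\Big\{X\in\mathcal S:\sup_{\alpha,x}\rho^{-|\alpha|}\|\partial^\alpha X(\cdot,x)\|_{\mathbb H}<\infty\Big\},\qquad\rho\ge1.
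\end{aligned}
$$

We have $\mathcal S_\rho\subset\mathcal Q^2\subset\mathcal S$, where the first inclusion follows from Lemma 4.2. A field is a *solution* if, for each $x$, the pair $(U,V)(\cdot,x)$ is adapted and càdlàg and satisfies (1.1) almost surely.

Theorem 2.1 of [5] claims a unique solution in $\mathcal Q^2$ whenever $E\|G\|_\xi^2+E\|H\|_\xi^2<\infty$.

**Theorem 2.1.** *Let $D=[0,1]$ and $T>0$. Each of the following occurs for a system satisfying all hypotheses of [5, Theorem 2.1].*

*(a) $\mathcal A=0$. There is no solution for one choice of data, and there are infinitely many in $\mathcal Q^2$ for another.*

*(b) $\bar\sigma=-Z$, the other operators vanish, and there is no solution in $\mathcal Q^2$.*

*(c) $\bar\sigma=-Z$, $k=0$, the data are constants, and there is no solution in $\mathcal S$.*

*(d) $\bar\sigma=-Z$, $k=1$, the two equations are uncoupled, and there is no solution in $\mathcal S$.*

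The proof is in Section 3.

### 2.2 The Corrected Theorem

Lemma 4.1 shows that Condition (H) forces

$$\mathcal A(s,x,X)=\mathcal A_0(s)+\sum_{|\beta|\le k}a_\beta(s,x)\,\partial^\beta X(x),\tag{2.3}$$

where $\mathcal A_0$ is bounded and the $a_\beta(s,x):Y\to Y'$ are bounded linear maps.

**Definition 2.1.** Let $a(s):Y\to Y'$ be a bounded predictable family of linear maps, possibly between the complexified spaces. Form an ordinary FB-SDE from (1.1) by deleting $x$, setting $G=H=0$, and replacing $\mathcal A$ by $aX+F$. We call $a$ *regular* if this equation has exactly one solution $X\in\mathbb H(Y)$ for every $F\in\mathbb H(Y')$.

**Theorem 2.2.** *Assume Condition (H).*

1. *Let $k=0$, and let $a_0(\cdot,x)$ be regular for each $x\in D$. If every $N_c$ is finite, then (1.1) has exactly one solution in $\mathcal S$. This solution lies in $\mathcal Q^2$ if $K_c+N_c=O(\exp(\theta_0c^{10}))$ for some $\theta_0$.*

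2. *Let $k$ be arbitrary, let the $a_\beta$ be independent of $x$, and fix $\rho\ge1$. Suppose that $\sum_\beta a_\beta\zeta^\beta$ is regular for each $\zeta\in\mathbb C^p$ with $\max_j|\zeta_j|\le\rho$. If $N_c=O(\rho^{2c})$, then (1.1) has exactly one solution in $\mathcal S_\rho$.*

3. *In each case, the regularity assumption is equivalent to the following property. With zero data and $\mathcal A+F$ in place of $\mathcal A$, the system has exactly one solution in $\mathcal S$ (respectively $\mathcal S_\rho$) for every $Y'$-valued $F$ in the same class.*

*In claims 1 and 2, $(U,V)$ has a version that is càdlàg in every $C^c(D)$.*

**Theorem 2.3.** *Let $a=(b,\sigma,\bar b,\bar\sigma)$ be a family as in Definition 2.1, with $\|a\|\le\Lambda$. Suppose that $B:Z\mapsto\bar\sigma(0,0,Z)$ is invertible, with $\|B^{-1}\|\le\kappa$ for all $(s,\omega)$. Then $a$ is regular in each of the following cases:*

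1. *$\sqrt{T(1+T)}\,\Lambda(1+\kappa+\kappa\Lambda)<1$;*
2. *$(b,\sigma)$ does not depend on $(V,Z)$, or $(\bar b,\bar\sigma)$ does not depend on $U$.*

Both theorems are proved in Section 4. We make no positive claim for $k\ge1$ with $x$-dependent coefficients, for unbounded or irregular domains, or for random horizons.

### 2.3 Illustrative Examples

Let $\phi(x)=\exp(-1/x-1/(1-x))$ on $(0,1)$, and let $\phi=0$ elsewhere. This function satisfies the standard Gevrey bound $\sup|\phi^{(c)}|\le C^{c+1}(c!)^2$. Since $(c^{10})!\ge(c!)^5$, all its translates and dilates have finite $\xi$-norm.

In the examples below, $\bar\sigma=-Z$ and unlisted operators vanish.

- **Heat diffusion.** Take $\bar{\mathcal L}=\pm\frac12\Delta V$. Theorems 2.2 and 2.3 give a unique solution in $\mathcal S_\rho$ for every $T$, provided $N_c=O(\rho^{2c})$.

- **Transport.** Take $D=[0,1]$, $\mathcal L=-\partial_xU$ and zero data. Both $U=0$ and $U=\phi((t-x)/T)$ give solutions in $\mathcal Q^2$. So uniqueness in claim 2 of Theorem 2.2 does not extend to $\mathcal Q^2$.

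- **Waves.** Take $D=[0,1]$, $\mathcal L=\partial_xV$, $\bar{\mathcal L}=-\partial_xU$ and zero data. If $\cos\rho T=0$, then $(\sin\rho t\cos\rho x,\ \cos\rho t\sin\rho x,\ 0)$ is a nonzero solution in $\mathcal S_\rho$. So no horizon is short enough for all $\rho$ at once.

## 3 Proof of Theorem 2.1

Take $d=h=q=1$, and let the jump noise be a Poisson process. Take $r=1$ except in Part (d). Unlisted operators and data are zero.

All operators below are linear with constant deterministic coefficients. They therefore satisfy (H) and the integrability conditions (2.21)–(2.26) of [5]. Their time derivatives vanish. The derivative of $\partial_x^c\mathcal A$ in a component of the unknown is constant for $c=0$. It is zero for $c\ge1$, since no undifferentiated component then occurs. Hence the extra bounds of [5] hold too.

**Part (a).** If $\mathcal A=0$, the backward equation says that $V(t,x)=H(x)$ for all $t$. For $H=W(T)$, this is not adapted. For $H=0$, every field $(0,0,Z)\in\mathcal Q^2$ is a solution.

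In the remaining parts, $\bar\sigma=-Z$.

**Part (b).** For $j\ge1$, put $n=16^j$ and divide $(T2^{-j},T2^{1-j}]$ into $n$ equal intervals $I_{jl}$. Let $w_{jl}$ be the increment of $W$ over $I_{jl}$, and define

$$\phi_{jl}(x)=\frac{\phi(nx-l+1)}{\|\phi(n\,\cdot)\|_\xi},\qquad H_j=2^{j/2}\sum_{l=1}^nw_{jl}\phi_{jl}.$$

For fixed $j$, the $\phi_{jl}$ are translates of one function, and their supports have disjoint interiors. Thus $\|H_j\|_\xi=2^{j/2}\max_l|w_{jl}|$, and

$$E\|H_j\|_\xi^4\le4^j\,n\cdot3(T2^{-j}/n)^2=3T^2\,16^{-j}.$$

So $H=\sum_jH_j$ converges in $L^4$ for the $\xi$-norm and is an admissible terminal value.

For each $x$, we have $H(x)=\int_0^Tg(t,x)\,dW(t)$, where $g(t,\cdot)=2^{j/2}\phi_{jl}$ on $I_{jl}$. Any solution satisfies $H(x)=V(0,x)+\int_0^TZ(t,x)\,dM$. Uniqueness of the martingale representation gives $\bar V=g$ for almost all $(t,\omega)$, first at rational $x$ and then at all $x$ by continuity. But

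$$\int_0^T\|g(t)\|_\xi^2\,dt=\sum_j2^j\cdot T2^{-j}=\infty.$$

**Part (c).** Put $\vartheta=\pi/(2T)$, $\mathcal L=\vartheta V$, $\bar{\mathcal L}=\vartheta U$ and $H=1$. For a solution in $\mathcal S$ and a fixed $x$, the means $u=EU$ and $v=EV$ satisfy

$$u'=\vartheta v,\qquad v'=-\vartheta u,\qquad u(0)=0,\qquad v(T)=1.$$

The first three equations give $v(T)=v(0)\cos(\pi/2)=0$, contradicting the fourth.

**Part (d).** Put $r=2$, $\mathcal L=(-\partial_xU_2,\partial_xU_1)$ and $G=(\psi,0)$, where $\psi(x)=\phi(2x)$. Given a solution in $\mathcal S$, define

$$\Phi(t)=\psi+i\int_0^t\partial_x(U_1+iU_2)(s)\,ds.$$

Almost surely, $\Phi$ is continuous with values in $C^1(D)$ and equals $U_1+iU_2$ for almost every $t$. Hence it is a $C^1$ solution of $\partial_t\Phi=i\partial_x\Phi$, that is, a holomorphic function of $x+it$.

Its values at $t=0$ are real, so Schwarz reflection makes $\psi$ real analytic on $(0,1)$. This is impossible, because $\psi$ vanishes on $[1/2,1]$ but not identically. $\Box$

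**Remark 3.1.** Independence of $x$ cannot simply be dropped from claim 2 of Theorem 2.2, even for uncoupled equations. In Part (d), add a component $U_3$ with zero drift, add $\psi'U_3$ to the drift of $U_1$, and take $G=(0,0,1)$. Condition (H) holds and the data are constant. Yet $i(U_1+iU_2)+\psi$ would solve the problem in Part (d).

**Remark 3.2.** The argument in [5] fails in at least two places. In Lemmas 5.2 and 5.3 there, Itô's formula for the forward quantity $e^{2\gamma t}|U(t)|^2$ is used with $-2\gamma$ in place of $+2\gamma$. In Lemma 5.3, bounds at fixed $x$ are turned into bounds with $\sup_x$ inside the expectation, which Part (b) shows to be invalid.

## 4 Proofs of Theorem 2.2 and Theorem 2.3

Three lemmas reduce (1.1) to a linear equation. Constants denoted by $C$ do not depend on $c$ or $\alpha$.

### 4.1 The Lemmas

**Lemma 4.1.** *Condition (H) implies (2.3). As multiplication operators from $\mathbb H(Y)$ to $\mathbb H(Y')$, the $a_\beta(x)$ are smooth in $x$ in operator norm, and*

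$$\|\partial^\alpha a_\beta(x)\|\le C(1+|\alpha|)^kK_{|\alpha|}.\tag{4.1}$$

*Proof.* By (2.2), $\mathcal A_0(s)=\mathcal A(s,x,0)$ is bounded and independent of $x$.

Fix $(s,\omega)$ and a $Y$-valued polynomial $v$. For a polynomial $u$, put $g_u=\mathcal A(u+v)-\mathcal A(u)$. By (2.1), the gradient of $g_u$ is bounded by a constant $C_v$ that does not depend on $u$.

Let $x$ be an interior point, and let $x'\ne x$ lie in a ball about $x$ contained in $D$. Choose an affine function $\ell$ with $\ell(x)=1$ and $\ell(x')=0$, and set

$$w=\big(1-(1-\ell^{k+1})^{k+1}\big)u.$$

Up to order $k$, the polynomial $w$ agrees with $u$ at $x$ and with $0$ at $x'$. Therefore

$$|g_u(x)-g_0(x')|=|g_w(x)-g_w(x')|\le C_v|x-x'|.$$

Letting $x'\to x$ gives $g_u=g_0$ in the interior, and hence on $D$. So $\mathcal B=\mathcal A-\mathcal A_0$ is additive on polynomials. It is continuous by (2.1), so it is linear.

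Replacing $X$ by its Taylor polynomial at $x$ now gives (2.3), with

$$a_\beta(x)y=\sum_{\gamma\le\beta}\frac{(-x)^{\beta-\gamma}}{\gamma!\,(\beta-\gamma)!}\,\mathcal B(e_\gamma y)(x),\qquad e_\gamma(x)=x^\gamma,\quad y\in Y.$$

This formula shows that $a_\beta$ is predictable. With (2.1) and Leibniz's rule, it gives (4.1) uniformly in $(s,\omega)$. These uniform bounds and Taylor's formula give smoothness in operator norm. $\Box$

**Lemma 4.2.** *Up to the choice of versions, $\mathcal S=C^\infty(D;\mathbb H)$, and*

$$E\int_0^T\|X(t)\|_c^2\,dt\le C(c+1)^p\max_{|\alpha|\le c+p}\sup_x\|\partial^\alpha X(x)\|_{\mathbb H}^2.\tag{4.2}$$

*In particular, $X\in\mathcal Q^2$ if $\sup_x\|\partial^\alpha X(x)\|_{\mathbb H}=O(\exp(\theta|\alpha|^{10}))$ for some $\theta$.*

*Proof.* Dominated convergence gives $\mathcal S\subset C^\infty(D;\mathbb H)$.

Conversely, write $\mathbb H=L^2(\Xi)$ for a $\sigma$-finite measure space $\Xi$. By Fubini's theorem, a smooth map lies in $W^{n,2}(D;L^2(\Xi))=L^2(\Xi;W^{n,2}(D))$ for every $n$. The Sobolev embedding $W^{p,2}(D)\subset C(D)$, applied to each derivative, gives

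$$\|f\|_c^2\le C\sum_{|\alpha|\le c+p}\int_D|\partial^\alpha f|^2dx.$$

This yields a smooth version, and integration over $\Xi$ gives (4.2). The version agrees with the original map at almost every $x$, and so at every $x$ by continuity.

The last claim follows from (4.2), because $\xi(c)\le1/(c^{10})!$ and $c^{-10}\log((c^{10})!)\to\infty$. $\Box$

For $X\in\mathbb H(Y)$ and $\Psi=(f,g,\bar f,\bar g)\in\mathbb H(Y')$, define $\Pi X=(U,V,0)$ and

$$\Gamma\Psi=\Big(\int_0^tf\,ds+\int_0^tg\,dM,\ \ E\Big[\int_t^T\bar f\,ds\Bigm|\mathcal F_t\Big],\ \ \bar g+\mathcal R\int_0^T\bar f\,ds\Big).$$

**Lemma 4.3.**

1. *The operator $\Gamma:\mathbb H(Y')\to\mathbb H(Y)$ is bounded. On the subspace $\{\bar g=0\}$, its norm is at most $\sqrt{T(1+T)}$.*

2. *At a fixed $x$, equations (1.1) with integrands $\Psi$ are equivalent to*
$$\Pi X-\Gamma\Psi=X_0,\qquad X_0=(G,\ E[H\mid\mathcal F_t],\ \mathcal RH).$$

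3. *A family $a$ is regular if and only if $\Pi-\Gamma a$ is invertible on $\mathbb H(Y)$.*

*Proof.* Suppose $\bar g=0$. By the Cauchy–Schwarz inequality and the isometry, the squared norms of the three components of $\Gamma\Psi$ are at most

$$T(1+T)(\|f\|^2+\|g\|^2),\qquad T^2\|\bar f\|^2,\qquad T\|\bar f\|^2.$$

Since also $\Gamma(0,0,0,\bar g)=(0,0,\bar g)$, claim 1 follows.

In claim 2, the first component is the forward equation. With $\eta=H+\int_0^T\bar f\,ds$, the backward equation reads

$$V(t)+\int_0^t\bar f\,ds=\eta+\int_t^T\bar g\,dM.$$

By conditioning and martingale representation, this holds for an adapted $V$ exactly when the left side equals $E[\eta\mid\mathcal F_t]$ and $\bar g=-\mathcal R\eta$. These are the other two components.

By claim 2, regularity means that $(\Pi-\Gamma a)X=\Gamma F$ is uniquely solvable for every $F$. Invertibility implies this. Conversely, regularity gives injectivity and puts the range of $\Gamma$ inside that of $\Pi-\Gamma a$. Surjectivity then follows from the identity

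$$R=(\Pi-\Gamma a)\Pi R+\Gamma\big(a\Pi R+(0,0,0,R_3)\big),\qquad R=(R_1,R_2,R_3).\tag{4.3}$$

The inverse is bounded by the open mapping theorem. $\Box$

### 4.2 Proof of Theorem 2.2

By the lemmas, solving (1.1) in $\mathcal S$ is the same as solving

$$\mathcal TX=R,\qquad\mathcal T=\Pi-\Gamma\sum_\beta a_\beta\partial^\beta,\qquad R=X_0+\Gamma\mathcal A_0,\tag{4.4}$$

in $C^\infty(D;\mathbb H)$. Since $X_0$ is a bounded linear function of the data, $R$ is smooth and $\|\partial^\alpha R(x)\|_{\mathbb H}^2\le C(1+N_{|\alpha|})$.

**Part A (Order zero).** Here $\mathcal T$ is multiplication by $\mathcal T(x)=\Pi-\Gamma a_0(x)$, a smooth family of invertible operators. Inversion is smooth, so

$$X(x)=\mathcal T(x)^{-1}R(x)$$

is the unique solution in $\mathcal S$.

Now assume the growth condition. Put $\kappa_0=\max_x\|\mathcal T(x)^{-1}\|$ and $m_c=\exp(\theta c^{10})$. By (4.1), we can choose $\theta>\max(1,\theta_0)$ and $C_0$ so that

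$$\kappa_0\sum_{\gamma\ne0}\frac{\sup_x\|\partial^\gamma\mathcal T(x)\|}{m_{|\gamma|}}\le\frac12,\qquad\kappa_0\|\partial^\alpha R(x)\|_{\mathbb H}\le C_0m_{|\alpha|}.$$

For $0<j<c$ we have $c^{10}\ge j^{10}+(c-j)^{10}+c$. Together with $\binom\alpha\gamma\le2^{|\alpha|}$, this gives

$$\binom\alpha\gamma m_{|\gamma|}m_{|\alpha-\gamma|}\le m_{|\alpha|}\qquad(\gamma\le\alpha),\tag{4.5}$$

the cases $\gamma=0$ and $\gamma=\alpha$ being equalities. Differentiating (4.4) gives

$$\partial^\alpha X=\mathcal T^{-1}\Big(\partial^\alpha R-\sum_{0\ne\gamma\le\alpha}\binom\alpha\gamma\partial^\gamma\mathcal T\,\partial^{\alpha-\gamma}X\Big).$$

By induction on $|\alpha|$, we get $\|\partial^\alpha X(x)\|_{\mathbb H}\le2C_0m_{|\alpha|}$. Hence $X\in\mathcal Q^2$ by Lemma 4.2.

**Part B (Arbitrary order).** The supremum defining $\mathcal S_\rho$ makes it a Banach space, which contains $R$. On this space $\|\partial^\gamma\|\le\rho^{|\gamma|}$.

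After complexification, the polynomial $\hat{\mathcal T}(\zeta)=\Pi-\Gamma\sum_\beta a_\beta\zeta^\beta$ is invertible on the closed polydisc of radius $\rho$. Its inverse is therefore holomorphic on a larger polydisc, and Cauchy's estimates give

$$\hat{\mathcal T}(\zeta)^{-1}=\sum_\gamma P_\gamma\zeta^\gamma,\qquad\sum_\gamma\|P_\gamma\|\rho^{|\gamma|}<\infty.$$

So $\sum_\gamma P_\gamma\partial^\gamma$ converges absolutely in operator norm on $\mathcal S_\rho$. Derivatives commute with operators that do not depend on $x$, so multiplying the series shows that it is a two-sided inverse of $\mathcal T$. The unique solution is real because $\mathcal T$ and $R$ are real.

**Part C (Necessity).** Absorb $\mathcal A_0$ into $F$. Identity (4.3) also holds with $a=\sum_\beta a_\beta\partial^\beta$, and this operator, $\Pi$ and $\Gamma$ all preserve the class in question. So the property in claim 3 says exactly that $\mathcal T$ is bijective on that class. Parts A and B show that regularity implies this. For the converse, suppose that $\mathcal T$ is bijective.

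If $k=0$, taking $R$ constant in $x$ shows that every $\mathcal T(x)$ is onto. The projection onto its kernel is then

$$Q(x)=1-\mathcal T(x)^*\big(\mathcal T(x)\mathcal T(x)^*\big)^{-1}\mathcal T(x),$$

which is smooth in $x$. For each $e\in\mathbb H$, the field $Q(\cdot)e\in\mathcal S$ is annihilated by $\mathcal T$ and so vanishes. Thus every $\mathcal T(x)$ is invertible.

In the setting of claim 2, fix $\zeta$ in the polydisc. Both $\mathcal T$ and $\mathcal T^{-1}$ commute with each $\partial_j-\zeta_j$ on the complexified $\mathcal S_\rho$. They therefore preserve the joint kernel $\{\exp(\zeta\cdot x)e:e\in\mathbb H\}$. On this kernel $\mathcal T$ acts as $\hat{\mathcal T}(\zeta)$, which is thus invertible.

In both cases, Lemma 4.3 gives regularity.

**Part D (Sample paths).** Since $\mathcal A(X)\in\mathcal S$, the integrals in (1.1) can be taken in the Hilbert space $W^{c+p,2}(D)$, where they are càdlàg. Evaluation at $x$ commutes with these integrals. So the right sides of (1.1) define a version of $(U,V)$ that is càdlàg in every $C^c(D)$. Doob's inequality gives

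$$E\sup_t\|(U,V)(t)\|_c^2\le C(c+1)^p\Big(N_{c+p}+\max_{|\alpha|\le c+p}\sup_x\|\partial^\alpha\mathcal A(X)(x)\|_{\mathbb H}^2\Big).$$

Under the growth condition in claim 1, the bracket is $O(m_{c+p}^2)$ by (4.1) and (4.5). In claim 2 it is $O(\rho^{2c})$. In these two cases, then, $(U,V)(t)$ almost surely has finite $\xi$-norm at every time. $\Box$

### 4.3 Proof of Theorem 2.3

Define $\Sigma X=(U,V,-\bar\sigma X)$ on $\mathbb H(Y)$. The family

$$B^{-1}=\Lambda^{-2}\sum_{n\ge0}(1-\Lambda^{-2}B^*B)^nB^*$$

is predictable, so $\Sigma$ has the inverse

$$\Sigma^{-1}(U,V,Z)=\big(U,\ V,\ -B^{-1}(Z+\bar\sigma(U,V,0))\big),$$

of norm at most $1+\kappa+\kappa\Lambda$. Moreover,

$$\Pi-\Gamma a=\Sigma-\Gamma\circ(b,\sigma,\bar b,0).$$

By Lemma 4.3, the last term has norm at most $\sqrt{T(1+T)}\,\Lambda$. In case 1, a Neumann series therefore inverts $\Pi-\Gamma a$, so $a$ is regular.

The same argument works on every sufficiently short subinterval, with any square-integrable initial and terminal values measurable at the respective times. It also works when either equation is absent. A single forward equation is thus uniquely solvable on $[0,T]$ by joining short intervals from left to right. A single backward equation is solved in the same way from right to left.

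In case 2, one equation does not involve the unknowns of the other. Solve it first, insert its solution into the other as a forcing term, and solve that one. Both steps have unique solutions, so $a$ is regular. $\Box$
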